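# The Error Gap of Lévy Jumps in Random Walk Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis-Hastings with Lévy Jumps (MHLJ) algorithm escapes entrapment by jumping with probability $p_J$, at the price of an error gap. We ask whether this gap averages out on a large ring whose nodes hold i.i.d. data, and show that it does not. For every fixed $p_J\in(0,1)$, apart from two degenerate cases, almost all of the weight in the learned model falls on a bounded number of consecutive nodes, and the algorithm is statistically inconsistent. When $p_J\to0$, we find the limit law of the gap for every growth rate of the ring size $n$. The gap has exact order $p_J$. It follows the same logistic law when $np_J^2\to0$, where the stationary distribution approaches the importance distribution, and when $np_J^2\to\infty$, where the two become mutually singular.

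## I. Introduction

In random walk learning, one model travels over a network and is updated with the data of each node it visits. The Metropolis-Hastings (MH) rule lets the walk visit each node in proportion to its gradient Lipschitz constant [3], imitating centralized importance sampling [4]. Liu, El Rouayheb and Dwyer [1] observed that on sparse graphs, notably the ring, this walk is entrapped at important nodes. Their algorithm MHLJ replaces an MH step, with probability $p_J$, by a short burst of simple random walk steps. The jumps change the stationary distribution, so the model converges to a point other than the optimum. The difference is the *error gap*.

In the experiments of [1], the nodes draw their data independently from one regression model. A jump only moves the walk a few hops. One might therefore expect the jumps to reweight the nodes slightly, with an effect that vanishes as the network grows. We ask whether this is so: *how large is the error gap on typical data, and from how many nodes does MHLJ actually learn?*

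### A. Previous Work

Both [1] and its extension [2] bound the gap from above through the total variation distance between the stationary distributions with and without jumps. In [1], this distance is controlled by a perturbation bound whose constant depends on the chain. We know of no lower bound, and no analysis of the dependence on $n$.

The mechanism we find is the localization of Sinai [5] and Golosov [6]; see also [7]. For walks with bounded jumps, Bolthausen and Goldsheid [8] constructed a potential and proved Sinai behavior when the transition vectors are i.i.d. and some constant environment has a drift. The opposite case of a bounded potential is studied in [9]. The criterion of [8] does not apply to MHLJ, whose transition vectors are dependent and whose constant environments all have zero drift.

That a mixture of driftless chains can have a drift is Parrondo's effect [10]. Hurowitz, Rahav and Cohen [11] found Sinai physics in a nearest-neighbor ring coupled to a bath and a disordered hot source. The stationary distribution of a nearest-neighbor ring is classical [12]. Monthus and Le Doussal [13] computed the mean squared $L^2$ norm of the Gibbs density in a Brownian valley, which is the constant $1/12$ below.

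### B. Contributions

We determine exactly when MHLJ is consistent on the ring, for every jump probability and jump range (Theorem 1). We then obtain the limit law of the gap as $p_J\to0$, with no restriction on the growth of $n$ (Theorem 2). The proofs rest on a formula for the stationary distribution whose relative error is $O(p_J)$ uniformly in $n$.

### C. Organization

Section II gives the setting and Section III an example. Section IV states the theorems and the main lemmas. The proofs are in the Appendix.

## II. Problem Setting

### A. Network and Objective Function

The network is the ring on $\{1,\dots,n\}$, with a self-loop at each node. Node $v$ holds a loss $f_v:\mathbb R^d\to\mathbb R$ with gradient Lipschitz constant $L_v$. The target is
$$x^*=\arg\min_x \frac1n\sum_v f_v(x).$$

### B. Data Heterogeneity

*Assumption 1.* The pairs $(L_v,f_v)$ are i.i.d., with a law that does not depend on $n$. There are constants $0<\mu\le L_+$ with $\mu I\preceq\nabla^2f_v\preceq L_vI$ and $L_v\le L_+$. The Hessians are Lipschitz with a deterministic constant.

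*Assumption 2.* There is a point $x^\circ$ at which $g_v=\nabla f_v(x^\circ)$ satisfies $\mathbb E[g_v\mid L_v]=0$. Moreover, $\mathbb E[\|g_v\|^2\mid L_v]$ is bounded away from zero and $\mathbb E[\|g_v\|^4\mid L_v]$ is bounded.

An example is linear regression with bounded, uniformly well-conditioned local designs and independent Gaussian noise. Put
$$H_v=\nabla^2f_v(x^\circ),\qquad H=\mathbb EH_v,\qquad \Gamma=H^{-1}\mathbb E[g_vg_v^T]H^{-1}.$$
Thus $\Gamma/n$ is the usual asymptotic covariance of $x^*$. Let $\mathcal S$ be the support of the law of $L_v$.

### C. Random Walk Learning

Write $p=p_J$. MHLJ moves according to $P=(1-p)P_{IS}+pP_{\text{Lévy}}$, where on the ring
$$P_{IS}(v,v\pm1)=\tfrac13\min\{1,L_{v\pm1}/L_v\},\qquad P_{\text{Lévy}}(v,v+j)=K(j).$$
Here $K$ is the displacement law after a truncated geometric number, at most $r$, of uniform steps in $\{-1,0,1\}$. We only use that $K$ is fixed, symmetric and supported in $[-r,r]$, with $K(1),K(r)>0$. The stationary distribution of $P_{IS}$ is $\pi_{IS}(v)\propto L_v$. We denote that of $P$ by $\nu$.

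The update at node $v$ is $x\leftarrow x-\gamma_t(\bar L/L_v)\nabla f_v(x)$, where $\bar L$ is the average of the $L_v$. With Robbins–Monro step sizes, standard stochastic approximation [14] gives convergence to
$$\hat x=\arg\min_x\sum_vw_vf_v(x),\qquad w_v=\frac{\nu_v/L_v}{\sum_u\nu_u/L_u}.$$
The error gap is $\hat x-x^*$, and $1/\sum_vw_v^2$ is the effective number of nodes. Without jumps, $w_v=1/n$ and $\hat x=x^*$.

Unless stated otherwise, the constants $c,C>0$ and $\theta\in(0,1)$ depend only on $K$ and the law of the data.

## III. The Localization Problem

Take $r=1$, and suppose $L_i\le L_{i+1}$. Balancing the flow across this edge multiplies the weight by $(1-p+pL_{i+1}/L_i)^{-1}$ from node $i$ to node $i+1$. Along four nodes with constants $1,2,4,1$, the weight is therefore multiplied by
$$\frac{1+3p}{(1+p)^2}=1+\frac{p(1-p)}{(1+p)^2}.$$
The Lipschitz constant has returned to its initial value, but the weight has not. The mirror pattern gives the reciprocal factor.

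On random data these factors accumulate. The logarithm of the weight behaves like a random walk with steps of order $p$, and the weight gathers near one of its peaks. Jumps with $r>1$ make the chain nonreversible even locally, and edge-by-edge balancing is no longer possible. We show that the effect survives.

## IV. Error Gap Result

Call the model *degenerate* if $|\mathcal S|=1$, or if $|\mathcal S|=2$ and $r=1$.

**Theorem 1 (Fixed jump probability).** *Fix $p\in(0,1)$ and let $n\to\infty$.*

1. *If the model is degenerate, then $\|\hat x-x^*\|=O_P(n^{-1/2})$.*
2. *Otherwise, for every $\varepsilon>0$ there is an integer $N$ such that, for all large $n$, with probability at least $1-\varepsilon$ some $N$ consecutive nodes have total weight at least $1-\varepsilon$. Moreover, for some $c_p>0$,*
$$\liminf_{n\to\infty}\mathbb P(\|\hat x-x^*\|\ge c_p)>0 .$$

For small $p$, the size of the gap is set by one explicit constant. For a two-sided i.i.d. sequence $(L_i)$, put $\kappa_s=\sum_{j>s}K(j)$ and
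$$c_i=\tfrac13\min\{L_i,L_{i+1}\},\qquad \zeta_i=\frac1{c_i}\sum_{s=0}^{r-1}\kappa_s(L_{i-s}-L_{i+1+s}),\qquad \sigma_1^2=\sum_{|k|<2r}\mathbb E[\zeta_0\zeta_k].$$

Let $\beta$ be a standard Brownian motion on $[0,1]$, and set
$$Z(t,s)=\beta(t)-\beta(s)-\beta(1)\mathbf 1\{s<t\}.$$
For $0<\lambda<\infty$, let $\rho_\lambda(t)$ be the probability density on $[0,1]$ proportional to $\int_0^1e^{\lambda Z(t,s)}ds$, and let
$$U_\lambda=\lambda^{-2}\int_0^1(\rho_\lambda-1)^2dt .$$
Let both $U_0$ and $U_\infty$ have Watson's distribution [15]. This is the law of $\sum_{k\ge1}Q_k/(4\pi^2k^2)$, where the $Q_k$ are i.i.d. $\chi^2_2$ variables.

**Theorem 2 (Law of the error gap).** *Suppose $\sigma_1>0$, which holds whenever $|\mathcal S|\ge3$. Let $n\to\infty$ and $p\to0$ with $\sigma_1p\sqrt n\to\lambda\in[0,\infty]$. Then*
$$\frac{\sum_vw_v^2-1/n}{\sigma_1^2p^2}\Rightarrow U_\lambda,\qquad\qquad \frac{\hat x-x^*}{\sigma_1p}\Rightarrow\sqrt{U_\lambda}\;\mathcal N,$$
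*where $\mathcal N\sim N(0,\Gamma)$ is independent of $U_\lambda$. The distance $\|\nu-\pi_{IS}\|_{TV}$ has exact order $p\sqrt n$ in probability if $\lambda=0$, and tends to $1$ in probability if $\lambda=\infty$.*

Every $U_\lambda$ is almost surely positive and finite. Passing to subsequences, the gap therefore has exact order $p$ however fast $n$ grows, and the effective number of nodes has order $\min\{n,p^{-2}\}$. The gap is negligible next to the sampling error $n^{-1/2}$ if and only if $p\sqrt n\to0$.

For $\lambda\in\{0,\infty\}$,
$$\mathbb Ee^{-s^2U_\lambda/2}=\prod_{k\ge1}\Big(1+\frac{s^2}{4\pi^2k^2}\Big)^{-1}=\frac{s/2}{\sinh(s/2)} .$$
So in both extreme regimes, each projection $u^T(\hat x-x^*)/p$ converges to the same *logistic* law, with variance $\sigma_1^2\,u^T\Gamma u/12$. For example, let $r=1$ and let $L_v$ be uniform on $\{1,2,4\}$. Then $\sigma_1^2=2/27$, and the gap has the asymptotic covariance of the sampling error of $162/p^2$ nodes.

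**Remark 1 (Earlier bounds).** A bound on the gap by a multiple of $\|\nu-\pi_{IS}\|_{TV}$ loses a factor $\sqrt n$ when $\lambda=0$, and does not tend to zero when $\lambda=\infty$. The squared-error term in [2, Corollary 1] contains the product $p^2\|\nu-\pi_{IS}\|_{TV}^2$. This is $o_P(p^2)$ when $\lambda=0$, so Theorem 2, applied with bounded $g_v$, shows that the two factors cannot both be present.

**Remark 2 (Scope).** The theorems concern the limit point of MHLJ on large rings with bounded $L_v$. They do not address the transient speed-up observed in [1], or other graphs.

The proof has three difficulties. The chain has no product-form stationary distribution. The cancellation that occurs in degenerate models must be excluded for every $p$ and $K$. Finally, when $\lambda=\infty$ the weight occupies a vanishing fraction of the ring, which an invariance principle does not resolve.

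For the first difficulty, define $P$ on $\mathbb Z$ by the same formulas, for any $L\in[\mu,L_+]^{\mathbb Z}$. The *flux* of a signed measure $m$ across the cut $(i,i+1)$ is
$$
\begin{aligned}
\Phi m(i)&=\sum_{u\le i<v}\big[m_uP(u,v)-m_vP(v,u)\big]\\
&=(1-p)c_i\Big(\frac{m_i}{L_i}-\frac{m_{i+1}}{L_{i+1}}\Big)+p\sum_{s=0}^{r-1}\kappa_s(m_{i-s}-m_{i+1+s}).
\end{aligned}\tag{1}
$$

**Lemma 1.** *There is a unique positive $m$ with $\Phi m\equiv0$ and $m_0=L_0$. Put $W_v=\log(m_v/L_v)$ and $\xi_i=W_{i+1}-W_i$. Then $\xi_i$ is continuous in $L$ for the product topology, and $|\xi_i-p\zeta_i|\le Cp^2$. Changing $L$ outside $[i-k,i+k]$ changes $\xi_i$ by at most $C\theta^k$.*

**Lemma 2.** *Extend $L_1,\dots,L_n$ periodically. Uniformly in $n$, $v$, $L$ and $p\in(0,1)$,*
$$w_v=e^{O(p)}\frac{Y_v}{\sum_uY_u},\qquad Y_v=\sum_{j=v}^{v+n-1}c_j^{-1}e^{W_v-W_j}.$$

The next lemma resolves the second difficulty.

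**Lemma 3.** *For i.i.d. $(L_i)_{i\in\mathbb Z}$ there is a martingale $M_k=D_1+\dots+D_k$, with stationary increments, such that $|D_k|\le Cp$ and $|W_k-M_k|\le Cp$ for all $k\ge1$. Put $\sigma^2=\mathbb ED_1^2$. Then $\sigma/p\to\sigma_1$ as $p\to0$. If the model is not degenerate, then $\sigma>0$ for every $p\in(0,1)$. If $|\mathcal S|\ge3$, then $\sigma_1>0$.*

The third difficulty is handled by Lemmas 4–6 in the Appendix.

## References

[1] Z. Liu, S. El Rouayheb, and M. Dwyer, "The entrapment problem in random walk decentralized learning," *IEEE ISIT*, 2024, arXiv:2407.20611.

[2] Z. Liu, M. Dwyer, and S. El Rouayheb, "Decentralized learning via random walk with jumps," arXiv:2604.12260, 2026.

[3] G. Ayache and S. El Rouayheb, "Private weighted random walk stochastic gradient descent," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[4] D. Needell, N. Srebro, and R. Ward, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," *NIPS*, 2014.

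[5] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, 1982.

[6] A. O. Golosov, "Localization of random walks in one-dimensional random environments," *Comm. Math. Phys.*, 1984.

[7] N. Gantert, Y. Peres, and Z. Shi, "The infinite valley for a recurrent random walk in random environment," arXiv:0708.1739.

[8] E. Bolthausen and I. Goldsheid, "Lingering random walks in random environment on a strip," *Comm. Math. Phys.*, 2008.

[9] D. Dolgopyat and I. Goldsheid, "Constructive approach to limit theorems for recurrent diffusive random walks on a strip," arXiv:2008.11072.

[10] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, 1999.

[11] D. Hurowitz, S. Rahav, and D. Cohen, "Nonequilibrium steady state and induced currents of a mesoscopically glassy system," *Phys. Rev. E* 88, 062141, 2013.

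[12] B. Derrida, "Velocity and diffusion constant of a periodic one-dimensional hopping model," *J. Stat. Phys.*, 1983.

[13] C. Monthus and P. Le Doussal, "Localization of thermal packets and metastable states in Sinai model," arXiv:cond-mat/0202295.

[14] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[15] G. S. Watson, "Goodness-of-fit tests on a circle," *Biometrika*, 1961.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[17] I. V. Denisov, "A random walk and a Wiener process near a maximum," *Theory Probab. Appl.*, 1984.

[18] J.-P. Imhof, "Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications," *J. Appl. Probab.*, 1984.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

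[20] J. Pitman and M. Yor, "Decomposition at the maximum for excursions and bridges of one-dimensional diffusions," in *Itô's Stochastic Calculus and Probability Theory*, Springer, 1996.

[21] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, 1990.

## Appendix

### A. Proofs of the Main Lemmas

The flux $\Phi m(i)$ involves only the window $N_i=(i-r,i+r]$, and
$$(mP)_v-m_v=\Phi m(v-1)-\Phi m(v).\tag{2}$$
Also $P(v,v\pm1)\ge c$, uniformly in $p$. Hence
$$m\ge0\ \text{ and }\ (mP)_v=m_v\quad\Longrightarrow\quad m_v\ge c\,m_{v\pm1}.\tag{3}$$

*Proof of Lemma 1.* Restrict the chain to $[-k,k]$ by suppressing the moves that leave it. Its stationary measure has zero flux at every cut whose window lies in $[-k,k]$. Normalize it at $0$. By (2) and (3), a subsequence converges as $k\to\infty$ to a positive $m$ with $\Phi m\equiv0$.

Now let $m'\ge0$ have zero flux at every cut whose window lies in $[-k,k]$, and put $h=m'/m$. We claim that
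$$\max h\le C\min h\quad\text{on }[-k+2r,\,k-2r].\tag{4}$$
Take $i,j$ in this smaller interval. By (3), $h$ varies by a bounded factor on each of $N_i$ and $N_j$. It therefore suffices to rule out $\max_{N_i}h<t<\min_{N_j}h$.

In that case, $s=(m'-tm)_+$ vanishes on $N_i$ and equals $m'-tm>0$ on $N_j$. Thus $\Phi s(i)=\Phi s(j)=0$. At the sites between the two cuts we have $sP\ge s$, and by (2) the sum of $sP-s$ over these sites is zero. So $sP=s$ there. By (3), the zeros of $s$ spread from $N_i$ to $N_j$, a contradiction. This proves (4).

Apply (4) to $m'-(\min_{[-k,k]}h)\,m$. It shows that removing $2r$ sites from each end multiplies the oscillation of $h$ by at most $1-1/C$. Iterating, and using (4) for the initial bound, gives $|h_1/h_0-1|\le C\theta^k$ for positive $m'$. This proves uniqueness and the last assertion. Continuity follows from uniqueness and the compactness provided by (3).

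Finally, dividing (1) by $c_ie^{W_i}$ gives
$$(1-p)(e^{\xi_i}-1)=\frac p{c_i}\sum_s\kappa_s\big(L_{i-s}e^{W_{i-s}-W_i}-L_{i+1+s}e^{W_{i+1+s}-W_i}\big).$$
By (3), $|\xi_i|\le C$, which settles the case $p\ge1/2$. For $p<1/2$, the identity first gives $|\xi_i|\le Cp$. Substituting this back gives $\xi_i=p\zeta_i+O(p^2)$. ∎

*Proof of Lemma 2.* Extend $\nu$ periodically. By (2), its flux is a constant $J$. Put $h=\nu/m$, so that $w_v\propto e^{W_v}h_v$. Stationarity of $\nu$ and $m$ gives
$$\sum_um_uP(u,v)(h_u-h_v)=0.\tag{5}$$
Uniqueness in Lemma 1 gives $W_{v+n}=W_v+W_n$, so $h_{v+n}=e^{-W_n}h_v$.

If $W_n=0$, then $h$ is periodic, hence constant by (5), and $Y_v\propto e^{W_v}$. The case $W_n<0$ is the mirror image of the case $W_n>0$. So assume $W_n>0$. Then $h\to0$ at $+\infty$ and $h\to\infty$ at $-\infty$.

Let $t>0$ differ from all values of $h$. The measure $(\nu-tm)_+$ has flux $J$ far to the left and flux $0$ far to the right. Summing (2) and using (5), we obtain
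$$J=\sum_{u,v}m_uP(u,v)\,|h_u-t|\,\mathbf 1\{t\text{ lies between }h_u\text{ and }h_v\}.\tag{6}$$
Keep only the term $(u,v)=(i,i+1)$ and let $t\to h_{i+1}$. This gives
$$|h_{i+1}-h_i|\le CJ/m_i,\qquad\text{and hence}\qquad h_v\le CJ\sum_{i\ge v}m_i^{-1}.\tag{7}$$

For the reverse bound, let $\bar h=\max_{u>v-r}h_u$. By (5) this maximum is attained in $(v-r,v]$, so $\bar h\le Ch_v$ by (3). Integrating (6) over $t\in(0,\bar h)$ gives
$$\sum_{j>v-r}m_j(h_{j+1}-h_j)^2\le CJh_v .$$
Since $J=\Phi(\nu-h_im)(i)$, we also have
$$J^2/m_i\le C\sum_{|j-i|<r}m_j(h_{j+1}-h_j)^2 .$$
Summing over $i\ge v$ yields $h_v\ge cJ\sum_{i\ge v}m_i^{-1}$. For $p$ bounded away from zero, the two bounds prove
$$h_v=e^{O(p)}J\sum_{i\ge v}c_i^{-1}e^{-W_i}.\tag{8}$$

For small $p$, apply (1) to $\nu-h_{i+1}m$ and use (7). This gives
$$J=(1-p)c_ie^{W_i}(h_i-h_{i+1})+O(pJ),$$
and (8) follows by summation. The series in (8) equals $(1-e^{-W_n})^{-1}$ times the sum of its first $n$ terms. ∎

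*Proof of Lemma 3.*

*Step 1: the martingale.* We use Gordin's method [16, Ch. 5]. Say that a function $F(L)$ has *size* $b$ if $|F|\le Cb$ and changing $L$ outside $[-k,k]$ changes $F$ by at most $Cb\theta^k$. Let $F$ be centered and of size $b$, with shifts $F_i$. Put $\mathcal F_k=\sigma(L_i:i\le k)$ and
$$D_k^F=\sum_{i\in\mathbb Z}\big(\mathbb E[F_i\mid\mathcal F_k]-\mathbb E[F_i\mid\mathcal F_{k-1}]\big).$$
The $i$th term is $O(b\theta^{|i-k|})$, and its sum over $k$ is $F_i$. Therefore the $D_k^F$ are stationary martingale differences, $D_0^F$ has size $b$ (with a larger $\theta$), and
$$\Big|\sum_{i=0}^{k-1}F_i-\sum_{i=1}^kD_i^F\Big|\le Cb .\tag{9}$$

Reflection symmetry gives $\mathbb E\xi_0=\mathbb E\zeta_0=0$. By Lemma 1 and the inequality $\min\{p^2,\theta^k\}\le p^{3/2}\theta^{k/4}$, the function $\xi_0-p\zeta_0$ has size $p^{3/2}$. Hence $\xi_0$ has size $p$. Take $D=D^\xi$. By linearity, $\sigma=p\sigma_1+O(p^{3/2})$.

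*Step 2: a criterion for $\sigma>0$.* If $\sigma=0$, then $|W_k|\le C$ almost surely. By continuity, this bound holds for every $L\in\mathcal S^{\mathbb Z}$.

Consider a *pattern*, meaning a sequence that is eventually constant in both directions. By Lemma 1, its $\xi_i$ decay exponentially, so $m$ has positive limits $m_\pm$ at $\pm\infty$. Join finitely many patterns into a periodic sequence, separated by long constant stretches. As the stretches grow, Lemma 1 shows that the increment of $W$ over a period tends to the sum of the numbers $\log(m_+/m_-)$. So $\sigma>0$ whenever some cycle of patterns has a nonzero sum.

*Step 3: a single step.* For constant $L$, put $k_j=P(0,j)$ and $\nabla m(i)=m_{i+1}-m_i$. Then
$$\Phi m=-\Lambda*\nabla m,\qquad \Lambda_l=\sum_{j>|l|}(j-|l|)k_j .$$
The Fourier transform of $\Lambda$ satisfies
$$k_1\le\hat\Lambda(\omega)=\sum_{j\ge1}k_j\big|1+e^{\mathrm i\omega}+\dots+e^{\mathrm i(j-1)\omega}\big|^2\le\hat\Lambda(0).$$
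Thus $\Lambda$ has a symmetric summable convolution inverse $G$. With $S=\sum_iG_i$, we have $0<S\le G_0\le1/k_1$.

Let $L_i=x$ for $i\le0$ and $L_i=y>x$ for $i\ge1$, and put $z=x/y$. The only off-diagonal entry that changes is $P(1,0)$, which drops by $\delta=(1-p)(1-z)/3$. Zero flux therefore means $\nabla m=\delta m_1G$. With $m_1=1$, we get
$$m_\pm=1-\alpha_\pm(1-z),\qquad \alpha_\pm=\tfrac{1-p}{6}(G_0\mp S).\tag{10}$$
Here $0\le\alpha_+<\alpha_-$. Also $\alpha_++\alpha_-<1$, because $k_1>(1-p)/3$. By reflection, the downward step has the reciprocal ratio $m_+/m_-$.

*Step 4: three values.* Go up twice, with ratios $z,z'\in(0,1)$, and return in one step. For $\phi_\alpha(z)=1-\alpha(1-z)$, we have
$$\frac{\phi_\alpha(z)\phi_\alpha(z')}{\phi_\alpha(zz')}=1-(1-z)(1-z')\,q(\alpha),\qquad q(\alpha)=\frac{\alpha(1-\alpha)}{1-\alpha+\alpha zz'} .$$
So the cycle has a nonzero sum if $q(\alpha_+)\ne q(\alpha_-)$. This is clear when $\alpha_+=0$. Otherwise, since $\alpha_++\alpha_-<1$,
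$$\frac1{q(\alpha_+)}-\frac1{q(\alpha_-)}=(\alpha_--\alpha_+)\Big[\frac1{\alpha_+\alpha_-}-\frac{zz'}{(1-\alpha_+)(1-\alpha_-)}\Big]>0 .$$

*Step 5: two values and $r\ge2$.* Now $\Lambda$ has more than one nonzero entry, so $G$ is not finitely supported. Choose $k\ge1$ with $G_{k+1}\neq0$. Let $L_i=y$ for $i=1$ and for $i\ge k+2$, and $L_i=x$ elsewhere. Normalizing $m_{k+2}=1$, zero flux gives
$$\nabla m(i)=\delta m_1(G_i-G_{i-1})+\delta G_{i-k-1}.$$
Thus $m_+-m_-=\delta S$, as in (10), while $m_+$ differs from its value in (10) by $-\delta m_1G_{k+1}\ne0$. This pattern followed by the plain downward step has a nonzero sum.

*Step 6: positivity of $\sigma_1$.* The criterion of Step 2 also applies to the partial sums of $\zeta$. For the step from $x$ to $xe^u$, with $u>0$, direct summation gives
$$\sum_i\zeta_i=-3\Big[(e^u-1)\sum_s\kappa_s+2\sinh u\sum_ss\kappa_s\Big].$$
The downward step has the opposite sum. The bracket is strictly superadditive in $u$, so the cycle of Step 4 has a nonzero sum. ∎

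### B. Intermediate Lemmas

From now on $\sigma\ge cp$. This holds for small $p$ when $\sigma_1>0$. It also holds for fixed $p$ in a nondegenerate model, where we allow the constants to depend on $p$. Put $\lambda_n=\sigma\sqrt n$.

Since $\xi_0$ has size $p$, replacing the periodic extension of $L_1,\dots,L_n$ by the i.i.d. sequence changes $W_0,\dots,W_n$ by $O(p)$. Lemmas 2 and 3 therefore give
$$w_v=e^{O(p)}\frac{\sum_jy_{vj}}{\sum_{u,j}y_{uj}},\qquad y_{vj}=c_j^{-1}e^{M_v-M_j-M_n\mathbf 1\{j<v\}},\tag{11}$$
where all indices lie in $\{1,\dots,n\}$ and the $c_j$ are those of the ring.

We use the Skorokhod embedding [16, Appendix I]. At each step, a Brownian motion $B$ is run until it exits a random interval, chosen so that its increment has the conditional law of $D_k$. Then $L_k$ is drawn given that increment and the past. This gives times $T_k$ with $M_k=B(T_k)$ and $|B-M_k|\le Cp$ on $[T_k,T_{k+1}]$. Below, stopping times refer to the filtration of this construction.

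Given the past, $T_k-T_{k-1}$ has the same mean as $D_k^2$, and second moment $O(p^4)$. Apply (9) to $D_0^2-\sigma^2$, which has size $p^2$. It follows that $T_k-k\sigma^2$ is within $Cp^2$ of a martingale whose increments have conditional variance $O(p^4)$. By Doob's inequality, for every finite stopping time $\tau$ and every $\ell\ge1$,
$$\mathbb E\max_{j\le\ell}|T_{\tau+j}-T_\tau-j\sigma^2|^2\le Cp^4\ell .\tag{12}$$
In particular, the standard Brownian motion $\beta(t)=B(\lambda_n^2t)/\lambda_n$ satisfies
$$\max_{k\le n}|M_k/\lambda_n-\beta(k/n)|=o_P(1).\tag{13}$$

Fix a closed interval $I\subset[0,1]$ of positive length. Put
$$I_n=\{k\ge1:k/n\in I\},\qquad M^*=\max_{I_n}M,\qquad B^*=\max_{\lambda_n^2I}B .$$
Let $R$ be the process on $\mathbb R$ made of two independent three-dimensional Bessel processes started at $0$.

**Lemma 4.** *Let $\lambda_n\to\infty$. Jointly for finitely many measurable $\varphi$ with $0\le\varphi(y)\le e^{-y}$,*
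$$\int_{\lambda_n^2I}\varphi(B^*-B(t))\,dt\Rightarrow\int_{\mathbb R}\varphi(R(t))\,dt .$$
*This remains true conditionally on $\beta$ lying in any fixed set of positive probability. Moreover, $\int e^{-2R}\big/\big(\int e^{-R}\big)^2$ has Watson's distribution.*

*Proof.* The lemma combines classical facts. Given the location of the maximum of $\beta$ on $I$, the two paths descending from it are independent meanders [17]. A meander is absolutely continuous with respect to the three-dimensional Bessel process [18]. So, even after conditioning, the location and the two paths have a density with respect to a reference law under which the paths are restrictions of an independent $R$.

Under the reference law, scaling and the finiteness of $\int e^{-R}$ show that the integral is within $o_P(1)$ of
$$\lambda_n^2\int_{|t|\le1/\lambda_n}\varphi(\lambda_nR(t))\,dt,$$
and that this variable has the stated limit. By backward martingale convergence and Blumenthal's zero-one law, the conditional expectation of the density given $R$ on $[-1/\lambda_n,1/\lambda_n]$ tends to $1$ in $L^1$. So the change of measure does not affect the limit.

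For the last assertion, we use three results.

* By Williams' time reversal [19, Ch. VII], each half of $R$, reversed from its last passage at a level, is a Brownian motion run from that level until it hits $0$.
* By Lamperti's relation [19, Ch. XI], and letting the level tend to infinity, each reversed half of $e^{-R/2}$, run on the clock $du=e^{-R}dt/4$, is a two-dimensional Bessel process run from $0$ until it hits $1$.
* By the agreement formula in dimension two [20], two independent such paths, placed back to back and Brownian-rescaled to unit duration, form a standard two-dimensional Bessel bridge $b$.

If $\tau$ is the duration before rescaling, then $\int e^{-R}=4\tau$ and $\int e^{-2R}=4\tau^2\int_0^1b^2$. The ratio is thus $\frac14\int_0^1b^2$. The sine expansion of the Brownian bridge gives $\int_0^1b^2\overset d=\sum_kQ_k/(\pi^2k^2)$. ∎

**Lemma 5.** *Let $\lambda_n\to\infty$.*

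1. *For every $\varepsilon>0$ there is an $A$ such that, for large $n$, with probability at least $1-\varepsilon$ some interval $\Delta$ of $\lceil A^8/\sigma^2\rceil$ integers satisfies*
$$\sigma^2\sum_{k\in I_n\setminus\Delta}e^{M_k-M^*}\le\varepsilon .$$
2. *If also $p\to0$, then for $b\in\{1,2\}$ and every bounded measurable $\chi$,*
$$\sigma^2\sum_{k\in I_n}e^{b(M_k-M^*)}\chi(L_k)=\mathbb E\chi(L_0)\int_{\lambda_n^2I}e^{b(B(t)-B^*)}dt+o_P(1).$$

*Proof.* Write $I_n=[k_0,k_1]$, $X_k=M_k-M_{k_0}$ and $h^*=\lfloor\max_{I_n}X\rfloor$. Let $\tau(h)$ be the first $k\ge k_0$ with $X_k\ge h$. By (13), the event
$$\Omega_\delta=\{\delta\lambda_n\le h^*\le\lambda_n/\delta,\ \ X_{k_1}\le h^*-\delta\lambda_n\}$$
has probability arbitrarily close to $1$ when $\delta$ is small and $n$ is large.

The time of the maximum is not a stopping time, so we first prove a transfer inequality. For each integer $h\ge1$, let $\tau_h\ge k_0$ be a stopping time, and let $E_h\subset\{\tau_h<\infty\}$ be an event determined by time $\tau_h$. Then
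$$\mathbb P(\Omega_\delta,\ E_{h^*},\ \tau_{h^*}\le k_1)\le\delta^{-2}\sup_h\mathbb E\big[\mathbf 1_{E_h}(h+C-X_{\tau_h})_+\big].\tag{14}$$
Indeed, start $h+C-X$ at $\tau_h$ with $X_{\tau_h}<h+1$, and stop it when $X\ge h+1$. This is a nonnegative martingale. On the event in (14) with $h^*=h$, it reaches $\delta\lambda_n$. The maximal inequality, summed over $1\le h\le\lambda_n/\delta$, gives (14).

*Part 1.* For an integer $y\ge1$, put $\ell_y=\lceil y^8/\sigma^2\rceil$. Let $\tau_h$ be the first $k\ge\tau(h-y)+\ell_y$ with $X_k\ge h-y$. Let $E_h$ be the event that $\tau_h<\infty$ and $X<h+1$ up to time $\tau_h$.

On $E_h$, either the $\ell_y$ steps after $\tau(h-y)$ take Brownian time less than $y^8/2$, or $B$ rises by at most $y+C$ during time $y^8/2$. By (12) and the reflection principle, $\mathbb P(E_h)\le Cy^{-3}$. The right side of (14) is therefore at most $C\delta^{-2}y^{-2}$.

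Sum over $y\ge A$. On $\Omega_\delta$, outside an event of probability $C/(\delta^2A)$, the following holds for every $y\ge A$: all $k\in I_n$ with $X_k\ge h^*-y$ lie among the $\ell_y$ integers starting at $\tau(h^*-y)$. Let $\Delta$ be this interval for $y=A$. Then
$$\sigma^2\sum_{k\in I_n\setminus\Delta}e^{M_k-M^*}\le\sum_{y\ge A}e^{-y}\sigma^2\ell_{y+1}\le CA^8e^{-A}.$$
Choosing $\delta$ small and then $A$ large proves Part 1.

*Part 2.* Fix $A$. Put $\tau=\tau(h-A)$, and now take $\tau_h=\tau+\ell_A$. By (12) and Doob's inequality, the variables
$$\max_{j\le\ell_A}|T_{\tau+j}-T_\tau-j\sigma^2|,\qquad \max_{j\le\ell_A}\sigma^2\Big|\sum_{i=1}^j\big(\chi(L_{\tau+i})-\mathbb E\chi(L_0)\big)\Big|$$
have $L^2$ norm $O(p)$. Let $E_h$ be the event that one of them exceeds $\sqrt p$, or that the $\frac13$-Hölder constant of $B$ on $[T_\tau,T_{\tau_h}]$ exceeds $\log(1/p)$. Then $\sup_h\mathbb P(E_h)\to0$.

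The variables $(h+C-X_{\tau_h})_+$ are bounded in $L^2$. Also $\tau_{h^*}\le k_1$ with probability tending to $1$, because $\ell_A=o(n)$ and $\beta$ attains its maximum in the interior of $I$. By (14) and Cauchy–Schwarz, and then letting $\delta\to0$, we get $\mathbb P(E_{h^*})\to0$.

Off $E_{h^*}$, cut $\Delta$ into $O(p^{-1/4})$ blocks of about $p^{1/4}/\sigma^2$ steps. On each block, $B$ is constant up to $o(1)$, and the two errors above are $O(\sqrt p)$. This proves the claimed identity with the sum restricted to $\Delta$ and the integral restricted to the corresponding Brownian times.

It remains to remove these restrictions. The intervals $[T_{k_0},T_{k_1}]$ and $\lambda_n^2I$ differ by pieces of length $o_P(\lambda_n^2)$, on which $B^*-B$ has order $\lambda_n$. These pieces contribute $o_P(1)$, and $M^*-B^*=o_P(1)$. The rest of the sum is bounded in Part 1. On the rest of the integral, $B^*-B\ge A-1$. By Lemma 4 with $\varphi(y)=e^{-y}\mathbf 1\{y\ge A-1\}$, this part vanishes as $n\to\infty$ and then $A\to\infty$. ∎

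**Lemma 6.** *Let $\lambda_n\to\infty$ and $\varepsilon>0$. There are finitely many intervals $I$, with disjoint events $\mathcal E_I$ given by fixed sets of paths of $\beta$ and of total probability at least $1-\varepsilon$, such that on $\mathcal E_I$, uniformly in $v$,*
$$w_v=e^{O(p)}(1+o_P(1))\frac{e^{M_v}\mathbf 1\{v\in I_n\}}{\sum_{k\in I_n}e^{M_k}}+o_P(1/n).$$

*Proof.* Identify $0$ with $1$. Then $-Z(t,s)$ is the increment of $\beta$ along the oriented arc from $t$ to $s$. Thus $Z$ extends continuously to the compact set of arcs with lengths in $[0,1]$. Arcs of length $0$ or $1$ do not maximize $Z$, since $\beta$ is not monotone.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer [21, Lemma 2.6]. So $Z$ has a unique maximizer $(t^*,s^*)$, and $t^*\ne s^*$. By rotation invariance, each of these two points is uniform on the circle.

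Divide $[0,1]$ into equal closed intervals $I$, and put $\mathcal E_I=\{t^*\in\operatorname{int}I,\ s^*\notin I\}$. For a fine division, these events have total probability at least $1-\varepsilon$.

On $\mathcal E_I$, there is an $\eta=\eta(\beta)>0$ such that $Z(t,s)\le\max Z-\eta$ whenever $t\notin I$ or $s\in I$. On the other hand, $Z\ge\max Z-\eta/2$ on an open set. By (13), every $y_{vj}$ with $v\notin I_n$ or $j\in I_n$ is therefore an $o_P(n^{-2})$ fraction of the denominator in (11), uniformly. The remaining terms have $v\in I_n$ and $j\notin I_n$. For these, $\mathbf 1\{j<v\}$ does not depend on $v$, so their sum over $j$ is $e^{M_v}$ times a factor independent of $v$. ∎

### C. Formal Proof

Strong convexity and smoothness give
$$\mu\|\hat x-x^\circ\|\le\Big\|\sum_vw_vg_v\Big\|\le L_+\|\hat x-x^\circ\|.\tag{15}$$
Given $L$, the weights are fixed and the $g_v$ are independent and centered. Hence $\|\hat x-x^\circ\|=O_P(\|w\|_2)$. In the same way, $\|x^*-x^\circ\|=O_P(n^{-1/2})$.

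*Proof of Theorem 1.* If $|\mathcal S|=1$, then $w$ is uniform. If $\mathcal S=\{x,y\}$ and $r=1$, write $P(u,v)=q(L_u,L_v)$ for adjacent nodes. Detailed balance holds with mass $q(y,x)$ on nodes of type $x$ and mass $q(x,y)$ on nodes of type $y$. In both cases $w_v\le C/n$, which proves Part 1.

Otherwise $\sigma>0$ by Lemma 3, and $\sigma$ does not depend on $n$. Since $\sum_{k\in I_n}e^{M_k-M^*}\ge1$, Lemma 6 and Part 1 of Lemma 5 give the localization statement.

In particular, for some $N$ and all large $n$, we have $\|w\|_2^2\ge1/(4N)$ with probability at least $1/2$. Given $L$, the norm of $\sum_vw_vg_v$ has second moment at least $c\|w\|_2^2$ and fourth moment at most $C\|w\|_2^4$. By the Paley–Zygmund inequality, it exceeds $c\|w\|_2$ with conditional probability at least $c$. Now use (15) and $x^*-x^\circ=o_P(1)$. ∎

*Proof of Theorem 2.* By Lemma 3, $\sigma\sim\sigma_1p$ and $\lambda_n\to\lambda$. Put $a_v=(w_v-1/n)/\sigma$, so that
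$$\sum_va_v=0,\qquad \sum_vw_v^2=1/n+\sigma^2\sum_va_v^2 .$$
We first show that
$$\sum_va_v^2\Rightarrow U_\lambda,\qquad\max_v|a_v|=o_P(1),\tag{16}$$
and that, for every bounded $\chi$ with $\mathbb E\chi(L_0)=0$,
$$\sum_va_v^2\chi(L_v),\quad \sum_vw_v\chi(L_v),\quad n^{-1/2}\sum_va_v\chi(L_v)\quad\text{are all }o_P(1).\tag{17}$$

*Case $\lambda<\infty$.* We claim that $\sqrt n\,a_v=\psi(v/n)+o_P(1)$ uniformly in $v$, for a continuous function $\psi$ determined by $\beta$.

For $\lambda>0$, combine (11), (13) and the law of large numbers for $c_j^{-1}$ on blocks of length proportional to $n$. This gives $nw_v=\rho_\lambda(v/n)+o_P(1)$, so $\psi=(\rho_\lambda-1)/\lambda$.

For $\lambda=0$, expand the exponential in (11):
$$\frac{\sum_jy_{vj}}{\sum_jc_j^{-1}}=1+\lambda_n\int_0^1Z(v/n,s)\,ds+o_P(\lambda_n).$$
The factor $e^{O(p)}$ is $1+o(\lambda_n)$. So $\psi$ is the bridge $\beta(t)-t\beta(1)$ minus its mean over $[0,1]$. Its Fourier expansion shows that $\int\psi^2$ has Watson's distribution [15].

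In both cases (16) follows, and (17) follows from the law of large numbers on blocks. When $\lambda=0$, we also get $\nu_v/\pi_{IS}(v)=1+\lambda_n(\psi(v/n)+o_P(1))$. Hence
$$\|\nu-\pi_{IS}\|_{TV}=\lambda_n\Big(\tfrac12\int_0^1|\psi|+o_P(1)\Big).$$

*Case $\lambda=\infty$.* Work on one of the events $\mathcal E_I$ of Lemma 6. A term of order $1/n$ in $w_v$ contributes only $O(1/\lambda_n)$ to $\|a\|_2$. Lemmas 4–6 therefore give, for every bounded $\chi$,
$$\sum_va_v^2\chi(L_v)=\mathbb E\chi(L_0)\,\frac{\int_{\lambda_n^2I}e^{2(B-B^*)}}{\big(\int_{\lambda_n^2I}e^{B-B^*}\big)^2}+o_P(1).$$
They also give $\sum_vw_v\chi(L_v)=\mathbb E\chi(L_0)+o_P(1)$ and $\max_vw_v=O_P(\sigma^2)$. In addition, $n^{-1/2}\|a\|_1\le2/\lambda_n$.

By Lemma 4, the displayed ratio converges to Watson's distribution conditionally on $\mathcal E_I$. Summing over $I$ and letting $\varepsilon\to0$ proves (16) and (17).

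By Lemmas 4–6, with probability arbitrarily close to $1$, all but an arbitrarily small part of $w$ lies on $O(\sigma^{-2})=o(n)$ nodes. Since $\nu_v\le Cw_v$ and $\pi_{IS}(v)\le C/n$, the total variation distance tends to $1$.

*The error gap.* In all cases $\|w\|_2=o_P(1)$, so $\hat x$ and $x^*$ both tend to $x^\circ$ in probability. Conditioning on $L$ and applying (17) to the entries of $\mathbb E[H_v\mid L_v]-H$ gives
$$\sum_vw_vH_v=H+o_P(1),\qquad\sum_va_vH_v=o_P(\sqrt n).$$
Since the Hessians are Lipschitz, the optimality conditions for $\hat x$ and $x^*$ yield
$$(H+o_P(1))(\hat x-x^*)=-\sum_vw_v\nabla f_v(x^*)=-\sigma\sum_va_v\nabla f_v(x^*).$$
Expanding around $x^\circ$,
$$\sum_va_v\nabla f_v(x^*)=\sum_va_vg_v+\Big(\sum_va_vH_v\Big)(x^*-x^\circ)+O\big(\|a\|_1\|x^*-x^\circ\|^2\big).$$
The last two terms are $o_P(1)$, because $\|x^*-x^\circ\|=O_P(n^{-1/2})$ and $\|a\|_1\le\sqrt n\,\|a\|_2$.

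Given $L$, the sum $\sum_va_vg_v$ has independent centered terms. By (17), its conditional covariance is $\|a\|_2^2\,\mathbb E[g_1g_1^T]+o_P(1)$. By (16), $\sum_va_v^4=o_P(1)$. Lyapunov's central limit theorem, applied conditionally on $L$, now gives
$$\frac{\hat x-x^*}{\sigma}\Rightarrow\sqrt{U_\lambda}\;\mathcal N .$$
Since $\sigma\sim\sigma_1p$, the theorem follows. ∎
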